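# The Price of Balance for Haar-like Wavelets on Trees: A Sharp √log N Law for Nested Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Haar-like wavelet theory of Gavish, Nadler and Coifman assumes a balanced tree, in which every folder holds at least a fixed fraction β of its parent. We determine what this assumption costs when N data points form nested clusters of unequal sizes, for any fixed β ≤ 1/3. First, we construct two nested partitions with the following property. On every balanced tree, representing exactly the functions that are constant on the cells of one of them takes Ω(√log N) basis functions per cell. Second, we prove that nothing worse can occur: any tree can be replaced by one balanced tree that refines each of its m-cell prunings with O(m√log N + log N) folders. The standard construction loses a full factor of log N. If each member of a nested sequence may use the best of q balanced trees, the worst-case factor is of order (log N)^{1/max(q,2)}. We give applications to ideal denoising and to multiscale partitions of metric spaces.

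## 1. Introduction

A hierarchical clustering of a dataset gives a wavelet basis for the functions on it. Gavish et al. (2010) made this observation into a theory that relates smoothness, coefficient decay and learning. Their central assumption is that the tree is *balanced*, and they leave open when data can be represented by such a tree.

Cluster hierarchies need not be balanced. A taxonomy may put a common class next to a rare one, and a point cloud may be dense in one region and sparse in the next. One can always build a balanced tree anyway, but some clusters are then cut into many folders. Functions that were sparse in the original hierarchy acquire extra coefficients. We ask how many are unavoidable when the balanced tree is chosen as well as possible.

For a single partition the answer is a constant per cell, apart from an additive O(log N). For a whole hierarchy, the usual construction gives O(log N) per cell. We show that the true worst-case answer is **√log N**. The lower bound needs only two levels of clusters, while the upper bound holds for all prunings of any tree at once.

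We also determine the benefit of keeping several balanced trees for a nested sequence of partitions. A second tree does not change the order of the worst-case loss, and a third lowers it to (log N)^{1/3}. To make the loss bounded, on the order of log log N trees are necessary and sufficient.

## 2. Problem Setting and Related Work

Let X be a set of N ≥ 2 points, with inner product ⟨f,g⟩ = N⁻¹ Σ_x f(x)g(x). For a partition P of X, let |P| be its number of cells and V(P) the space of functions constant on each cell. A *chain* is a sequence of partitions, each refining the previous one. The designer of the tree knows the whole chain, but does not know at which of its levels the target function lives.

Without a balance requirement there is no loss. The Haar basis of the hierarchy itself spans V(P) with exactly |P| functions, for every level P. Such unbalanced bases were studied by Girardi & Sweldens (1997) and Fryzlewicz (2007).

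With the requirement, the standard approach is to order X so that every cluster is an interval, and then bisect repeatedly. A partition into m intervals then needs O(m log(2N/m)) basis functions. Sharpnack et al. (2013) use a related recursion on spanning trees, and bound the number of nonzero coefficients by ⌈log d⌉⌈log N⌉ per cut edge, where d is the maximum degree. We know of no earlier bound that improves on the logarithm for all levels of an arbitrary hierarchy.

The closest lower bound comes from grammar compression. Making a grammar weight-balanced costs at most a logarithmic factor in size (Charikar et al., 2005), and Ganardi (2021) proved that this is necessary. His proof counts disjoint long paths above isolated symbols, and one half of our lower bound uses a count of the same kind. In that problem the order of the leaves is prescribed. Here the tree may group the points in any way, and this freedom is what lowers the answer to a square root. Knittel et al. (2023) also rebalance cluster hierarchies, but with the aim of controlling Dasgupta's clustering cost.

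## 3. Main Results

Throughout, 0 < β ≤ 1/2 and

$$\lambda(x)=\frac{\log x}{\log(1/\beta)} .$$

Constants are absolute unless β is said to be fixed, in which case they may depend on β.

### 3.1. Trees and Prunings

A *tree* on X is a rooted tree of nonempty subsets, called *folders*. The root is X, the leaves are the singletons, and every other folder is partitioned by two or more subfolders. The tree is *β-balanced* if each subfolder has at least β times as many points as its parent. A *pruning* is a partition of X into folders. The members of any chain are prunings of a common tree.

**Definition 3.1** *The cost κ_T(P) of a partition P in a tree T is the smallest number of folders in a pruning of T that refines P.*

Call a folder *pure* if it lies within one cell of P, and *mixed* otherwise. The maximal pure folders are the *pieces* of P. There are exactly κ_T(P) ≥ |P| pieces, and fewer than κ_T(P) mixed folders.

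### 3.2. Haar-like Bases and Sparsity

For a non-leaf folder F, let W_F be the space of mean-zero functions that vanish outside F and are constant on its subfolders. A *Haar-like basis* 𝔅 consists of the constant function 1 and an orthonormal basis of each W_F.

**Definition 3.2** *s_𝔅(P) is the number of members of 𝔅 that are not orthogonal to V(P).*

A generic function in V(P) has exactly s_𝔅(P) nonzero coefficients. Some labeling of the cells by ±1 has at least half as many, since a nonzero linear form vanishes on at most half of the sign vectors. For fixed β, the two definitions agree up to constants.

**Proposition 1** *For every Haar-like basis on a β-balanced tree T,*

$$\tfrac{\beta}{2}\,\kappa_T(P)\le s_{\mathfrak B}(P)\le \kappa_T(P). \tag{1}$$

*Moreover, if all cells have at most n points, then at least βκ_T(P)/2 basis functions ψ satisfy |⟨1_S,ψ⟩| ≥ (β/n)³‖1_S‖ for some cell S.*

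### 3.3. The Price of Balance

Our first theorem is the lower bound.

**Theorem 1** *Let q ≥ 2 and 2 ≤ n ≤ N. There is a chain of partitions of X, with all cells of size at most n, such that for any β-balanced trees T_1,…,T_q some member P satisfies*

$$\min_i \kappa_{T_i}(P)\ \ge\ \tfrac1{60}\,|P|\,\lambda(n)^{1/q}. \tag{2}$$

*Against a single tree, a chain of two partitions gives (2) with q = 2.*

The reason for the square root can be seen informally. Take many coarse cells, each made of k fine cells whose sizes are spread evenly, on a logarithmic scale, between 1 and n. A small fine cell can be joined to other points of its own coarse cell until it reaches the size of the next fine cell. This creates about λ(n)/k folders that are mixed at the fine level. Alternatively, it can be grouped with cells of its own size from elsewhere, which splits one more piece off its coarse cell. The first choice costs λ(n)/k per fine cell and the second costs k per coarse cell. The two are equal when k = √λ(n).

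The next theorem shows that additional levels cannot raise the price.

**Theorem 2** *Let β ≤ 1/3. For every tree T_0 on X there is a β-balanced binary tree T such that every pruning P of T_0, with m = |P|, satisfies*

$$\kappa_T(P)\ \le\ C\Big(m\sqrt{1+\lambda(N/m)}+\lambda(N)\Big). \tag{3}$$

The partition in Theorem 1 has m ≥ N/n cells, so λ(n) ≥ λ(N/m). The first term of (3) therefore has the right order, including its dependence on β. The second term is also needed, since isolating a single point creates at least λ(N) mixed folders. Because (3) covers every pruning, P may be chosen after the data values have been seen.

Gavish et al. (2010) work with one or more trees. Several trees do help, provided there are at least three.

**Theorem 3** *Let β ≤ 1/3 and q ≥ 2. For every chain there are β-balanced binary trees T_1,…,T_q such that each member P satisfies*

$$\min_i\kappa_{T_i}(P)\ \le\ C\Big(|P|\big(1+\lambda(N)^{1/q}\big)+\lambda(N)\Big). \tag{4}$$

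*For any one partition P there is a β-balanced binary tree with κ_T(P) ≤ C(|P| + λ(N)).*

To combine these results, define

$$\mathrm{price}_q(N)=\max_{\text{chain}}\ \min_{T_1,\dots,T_q}\ \max_{P\in\text{chain}}\ \frac{\min_i\kappa_{T_i}(P)}{|P|+\log N},$$

where the trees are β-balanced. Take n = ⌊√N⌋ in Theorem 1. Then |P| ≥ √N, so the term log N is negligible, and we obtain the following.

**Corollary 1** *Fix β ≤ 1/3. Uniformly in q ≥ 1 and N ≥ 4,*

$$\mathrm{price}_q(N)\ \asymp\ (\log N)^{1/\max(q,2)} .$$

By (1), the same holds with s_𝔅 in place of κ_T.

Gavish et al. place all leaves at the same depth. Our lower bound covers such trees, and the upper bounds extend to them as follows. Given a 1/3-balanced binary tree, take as levels the maximal folders with at most 4^i points, for 0 ≤ i ≤ ⌈log₄N⌉. Below the root, these folders have more than 4^i/3 points. The new tree is thus 1/12-balanced and has all leaves at one depth. It has no new mixed folders, so costs grow by a factor of at most 12.

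## 4. Denoising and Approximation

Suppose that f is observed with independent N(0,σ²) noise at each point. An oracle that keeps or discards each empirical coefficient in 𝔅 attains the *ideal risk* of Donoho & Johnstone (1994),

$$R_{\mathfrak B}(f)=\sum_{\psi\in\mathfrak B}\min\{\langle f,\psi\rangle^2,\ \sigma^2/N\}.$$

For f ∈ V(P), the ideal risk in the unbalanced basis of the hierarchy is at most |P|σ²/N.

**Corollary 2** *Fix β ≤ 1/3 and let N ≥ 4. There are two nested partitions such that, for every Haar-like basis on a β-balanced tree, one of them satisfies*

$$\sup_{f\in V(P)}R_{\mathfrak B}(f)\ \ge\ c\sqrt{\log N}\;|P|\,\sigma^2/N .$$

*Conversely, for every tree T_0 there is such a basis in which this supremum is at most C(|P|√log N + log N)σ²/N for every pruning P of T_0.*

The same example can be posed on a graph. Let E_P be the orthogonal projection onto V(P), and sum I − E_P over the members of the chain and the trivial partition {X}. The sum is the Laplacian of a connected weighted graph, and its first |P| eigenvectors span V(P) for each member P. On this graph the eigenbasis loses nothing, whereas every balanced Haar-like basis loses a factor of order √log N at some level.

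Our second application starts from a metric. Let 𝒩(ε) be the least number of sets of diameter at most ε that cover X.

**Corollary 3** *(i) Every N-point metric space has a 1/3-balanced binary tree that, for each ε > 0, has a pruning into at most*

$$C\Big(\mathcal N(\varepsilon)\sqrt{\log(2N/\mathcal N(\varepsilon))}+\log N\Big)$$

*folders of diameter at most 8ε.*

*(ii) Fix β. For all D ≥ 1 and N ≥ 4 there is an N-point subset of ℝ with the following property. Every β-balanced tree has a scale ε, with 𝒩(ε) ≥ √N, at which every pruning into folders of diameter at most Dε has at least c𝒩(ε)√log N folders. The constant c does not depend on D.*

In part (i), projecting onto the Haar-like functions above the pruning approximates every 1-Lipschitz function uniformly to within 8ε. No assumption on dimension or sampling density is needed. Part (ii) shows that the loss in the number of folders already occurs on the line.

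## 5. Summary and Discussion

For fixed β ≤ 1/3, requiring balance multiplies the size of an exact multiscale representation by a factor of order √log N in the worst case, up to an additive O(log N). The two-level example shows that no better tree-building algorithm can remove this factor.

The lower bound does not rest on negligible coefficients alone. By Proposition 1 it persists when the cell indicators need only be reproduced, by a common set of basis functions, with relative error below δ = (β/n)³. For fixed β the loss is then at least of order √log(1/δ). We do not claim a growing loss at fixed L₂ accuracy, or for the semi-supervised risk of Gavish et al. (2010). Likewise, Theorem 2 preserves the sizes of prunings, and says nothing about Hölder norms in the tree metric.

Two questions remain open. Is √log(1/δ) also an upper bound at accuracy δ? And how much is gained if a single representation may combine folders from several trees, rather than select one tree as in Theorems 1 and 3?

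## A. Supplementary Material

Put γ = ⌈1/β⌉ + 1. Then 1/β ≤ γ ≤ β⁻², and γ ≥ 4 when β ≤ 1/3.

**Proof of Proposition 1:** The case |P| = 1 is trivial, so assume |P| ≥ 2. If F is pure, then W_F is orthogonal to V(P). The mixed folders carry κ_T(P) − 1 basis functions in total, which gives the upper bound in (1).

It remains to prove the last assertion, since the case n = N gives the lower bound in (1). Let ℱ be the forest of mixed folders with at most n/β points. The parent of every piece belongs to ℱ, and a folder has at most 1/β subfolders. Hence |ℱ| ≥ βκ_T(P).

Call F ∈ ℱ *silent* if W_F is orthogonal to V(P). In that case each cell occupies the same proportion of every subfolder of F. All these subfolders are then mixed, so F has at least two children in ℱ. A forest has fewer branching nodes than leaves, so at least half of the members of ℱ are not silent.

If F is not silent, there are a cell S and a subfolder F′ with

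$$\left|\frac{|S\cap F'|}{|F'|}-\frac{|S\cap F|}{|F|}\right|\ \ge\ |F|^{-2}.$$

The left side is the absolute value, on F′, of the projection of 1_S onto W_F. That projection therefore has norm at least N^{-1/2}|F|⁻². Since dim W_F < |F|, some basis function ψ ∈ W_F has |⟨1_S,ψ⟩| ≥ N^{-1/2}|F|^{-5/2}. The claim follows from |F| ≤ n/β and ‖1_S‖ ≤ (n/N)^{1/2}. □

**Proof of Theorem 1:** Write Λ = λ(n). If Λ < 8·2^q, then Λ^{1/q} < 6 and the partition into singletons suffices. Otherwise set

$$p=\lfloor q^{-1}\log_2(\Lambda/8)\rfloor\ge1,\qquad b=qp+1,\qquad K=2^b .$$

Then K ≤ Λ/4 and 2^p > Λ^{1/q}/6.

*The example.* For each binary word w = w_1…w_l of length 0 ≤ l < b, define the integer

$$e(w)=\sum_{a=1}^{l}w_a\,2^{\,b-1-l+a}\ \in[0,K).$$

The last letter is the most significant digit. A *group* consists of disjoint *blocks* A_w, one for each word, with |A_w| = γ^{e(w)}. Its size n_* satisfies

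$$n_*\le K\gamma^K\le\gamma^{2K}\le\beta^{-\Lambda}=n.$$

Divide X into M = ⌊N/n_*⌋ groups and a remainder of fewer than n_* points.

Within a group, let U_w be the union of the blocks whose words begin with w. For 0 ≤ j < b, the cells of P_j are the blocks A_w with |w| < j and the sets U_w with |w| = j, over all groups, together with the remainder if it is nonempty. These partitions form a chain, their cells have at most n points, and |P_j| ≤ M2^{j+1}.

*Comparing two levels.* Fix a β-balanced tree T and two levels j < j′ = j + k. Put H = 2^{b−k+1}. A cell U = U_w of P_j contains the 2^{k−1} blocks A_{wz} with |z| = k − 1. They are cells of P_{j′}, and their exponents e(wz) form an arithmetic progression with difference H. Over all such U there are M2^{j′−1} of these blocks. Call one of them, of size γ^e, *padded* if it meets a piece of P_j with at least γ^{e+H} points.

Let A be padded, and choose a point x in both A and such a piece. For each integer l with e ≤ l < e + H, consider the smallest folder that contains x and has more than γ^l points. It lies within the piece, and hence within U. By balance it has at most γ^{l+1} points. It meets A and is larger than A, so it is mixed for P_{j′}.

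These folders are all distinct. Within one U their sizes lie in disjoint intervals (γ^l, γ^{l+1}], and different sets U are disjoint. Hence there are at most κ_T(P_{j′})/H padded blocks.

Now let e_1 < … < e_r be the exponents of the unpadded blocks in one U. For l = 1, 3, 5, … in turn, we choose a new piece of P_j that meets the l-th block. The pieces already chosen have sizes below γ^{e_l−H}, γ^{e_l−3H}, …, so together they have fewer than γ^{e_l} points. They cannot cover the l-th block, and a new piece exists. Thus U contains at least r/2 pieces, and there are at most 2κ_T(P_j) unpadded blocks in total.

Adding the two counts gives

$$M2^{j'-1}\ \le\ \kappa_T(P_{j'})/H+2\kappa_T(P_j).$$

With ω_j = κ_T(P_j)/|P_j|, this implies 1 ≤ 2^{k+1−b}ω_{j′} + 2^{3−k}ω_j. Consequently

$$\max(\omega_j,\omega_{j'})\ \ge\ 2^p/10\ >\ \Lambda^{1/q}/60\qquad\text{whenever } p\le j'-j\le b-p. \tag{5}$$

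For a single tree, take q = 2 and apply (5) to P_0 and P_p.

*Several trees.* Assign each of the b = qp + 1 levels to a tree in which its cost is smallest. Some tree receives at least p + 1 levels. We claim that two of them are at cyclic distance at least p in ℤ_b. This is the circle argument of Katona (1972).

Rotate so that one of the levels is 0. If p others are all at distance less than p from 0, they lie in the p − 1 pairs {l, l − p} with 1 ≤ l < p. Two of them then share a pair, and they are at distance p because b ≥ 2p.

Cyclic distance at least p is exactly the condition in (5). Applying (5) to this tree and these two levels proves (2). □

For the upper bounds, assume β ≤ 1/3. We first choose the *sizes* of the folders, and decide only at the end which points they contain.

A *coin* is a positive integer v, and its *rank* is rk v = ⌊log_γ v⌋. A *break* replaces v by two coins with sum v, each at least βv. In particular, any v ≥ 2 can be *halved* into ⌊v/2⌋ and ⌈v/2⌉. A *purse* is a finite multiset of coins. To *pay* t is to remove coins whose total is t.

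**Lemma 1**

*(a) If 1 ≤ t ≤ v/2, then a coin t can be obtained from v with O(1 + rk v − rk t) breaks.*

*(b) If 0 ≤ k < rk v, then O(rk v − k) breaks turn v into coins that include two of value γ^k and at least one of each rank k, …, rk v − 1.*

*(c) If a purse has total Z and largest coin w, then any integer t with w/4 ≤ t ≤ Z − w/4 can be paid after O(1) breaks.*

**Proof:** (a) If t ≥ βv, one break suffices. Otherwise βv > 1, and v′ = max(2t, ⌈βv⌉) satisfies βv ≤ v′ < 2βv ≤ (1 − β)v. Break off v′ and continue with it. Each such step multiplies the coin by at most 2β ≤ β^{1/3} ≤ γ^{-1/6}, which gives the bound.

(b) Let r = rk v. Since γ ≥ 4, part (a) gives a coin 2γ^{r−1} in O(1) breaks. Halve it, and repeat with one of the halves until rank k is reached.

(c) The case w = 1 is trivial. Otherwise set the coin w aside and list the others. Their partial sums run from 0 to Z − w, and t − w/2 is within w/4 of this interval. If t − w/2 lies strictly between two consecutive partial sums, halve the coin between them, unless it equals 1. Since ⌈w/2⌉ ≤ 2w/3, some partial sum s is now within w/3 of t − w/2. Thus w/6 ≤ t − s ≤ 5w/6. Apply (a) to w and the smaller of t − s and w − (t − s). □

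The key step is to divide a purse exactly while leaving both parts with enough small change for later divisions. We use the potential method (Tarjan, 1985).

For integers a ≥ 0, let g(a) = a + 1 + ⌈√a⌉. This function is increasing, and g(a) − g(a−1) ≤ 2. For a purse π, let R(π) consist of 0 and the ranks of its coins. A *gap* is a pair a < r of consecutive elements of R(π), and its *excess* is (r − g(a))₊. Let Φ(π) be the sum of all excesses.

Subdividing a gap does not increase Φ. Indeed, for a < y < r, the inequalities g(y) ≥ y and g(y) ≥ g(a) give

$$(y-g(a))_++(r-g(y))_+\le(r-g(a))_+ . \tag{6}$$

**Lemma 2** *There are absolute constants A and C with the following property. Let π have total n_0 + n_1, where 1 ≤ n_0 ≤ n_1. After some number B of breaks, it can be divided into purses π_0 and π_1 with totals n_0 and n_1, such that*

$$B+A\,\Phi(\pi_0)+A\,\Phi(\pi_1)\ \le\ A\,\Phi(\pi)+C\sqrt{1+\operatorname{rk}n_0}. \tag{7}$$

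**Proof:** Put ρ = rk n_0 and h = √(1 + ρ).

*Step 1: close the wide gaps.* Suppose that a gap (a,r) has excess x ≥ 4. Apply Lemma 1(b), with k = g(a), to a coin of rank r. This takes O(x) breaks and supplies all ranks from g(a) to r − 1, which removes the excess of this gap. Rank r may disappear, raising the excess of the next gap by at most 2. Any other new ranks are harmless by (6). So Φ falls by at least x − 2 ≥ x/2.

Repeat until every excess is at most 3, and call the resulting purse π′. For a suitable absolute constant A, this step uses at most A(Φ(π) − Φ(π′)) breaks. Writing R = R(π′), we now have

$$R\cap(a,\ g(a)+3]\neq\varnothing\qquad\text{for all integers }0\le a<\max R. \tag{8}$$

It remains to divide π′ with O(h) breaks so that Φ(π_0) + Φ(π_1) ≤ Φ(π′) + O(h).

*Step 2: reserve change for both sides.* Set r_0 = 0. While r_i < max R, let r_{i+1} be the largest element of R in (r_i, g(r_i) + 3]. By maximality r_{i+2} > g(r_i) + 3, and so √r_{i+2} ≥ √r_i + 1/2.

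Let r_1, …, r_ℓ be the positive terms of this sequence that are less than ρ. Then ℓ = O(h). For each of them, take a coin of π′ of rank r_i and use Lemma 1(b) to obtain two coins γ^{r_i−1}. Reserve one for each side. This takes O(h) breaks. The amount reserved for each side is

$$z\le\tfrac43\gamma^{\rho-2}\le n_0/12 .$$

Call all other coins *free*.

*Step 3: pay the balance.* Side 0 still needs t = n_0 − z, and rk t ≥ ρ − 1. The free coins have total n_0 + n_1 − 2z ≥ 2t. If all of them are smaller than 2t, pay t from them by Lemma 1(c).

Otherwise, pay t by applying Lemma 1(a) to the smallest free coin u ≥ 2t. We claim that

$$\operatorname{rk}u\le\rho^*:=g(\rho+1)+3=\rho+O(h).$$

This is clear if max R ≤ ρ + 1. If not, (8) supplies a coin with rank in [ρ + 2, ρ*]. That coin is still free and exceeds 2t, which proves the claim.

The payment therefore takes O(h) breaks in either case. Let π_0 consist of the payment and the reserve of side 0, and let π_1 consist of everything else. All coins of π′ with rank above ρ* are intact and belong to π_1.

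*Step 4: bound the new potentials.* Let r* be the least element of R above ρ*, or max R if there is none. By (8), r* ≤ g(ρ*) + 3 = ρ + O(h). If r_ℓ = max R, then r* = r_ℓ. Otherwise ρ ≤ r_{ℓ+1} ≤ g(r_ℓ) + 3 ≤ r_ℓ + O(h). In both cases 0 ≤ r* − r_ℓ = O(h).

Both R(π_0) and R(π_1) contain r′_i = max(r_i − 1, 0) for 0 ≤ i ≤ ℓ. For i < ℓ,

$$r'_{i+1}-g(r'_i)\ \le\ (r_{i+1}-1)-(g(r_i)-2)\ \le\ 4 .$$

By (6), the gaps below r′_ℓ contribute at most 4ℓ to each potential. The gaps between r′_ℓ and r* contribute at most their total length, which is O(h). The purse π_0 has no rank above r*, and each gap of π_1 that ends above r* is also a gap of π′. Hence Φ(π_0) + Φ(π_1) ≤ Φ(π′) + O(h). □

**Proof of Theorem 2:** Insert intermediate folders to make T_0 binary. This preserves its prunings. Give the root the purse {N}, whose potential is at most λ(N). Going down T_0, use Lemma 2 to divide the purse of each folder between its two subfolders. Each singleton {x} receives one coin of value 1, which we label x.

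All the coins ever created form a binary tree under the relation "was broken into", and its leaves are labeled bijectively by X. Replace each coin by the set of labels below it. The size of this set is the value of the coin, so we obtain a β-balanced tree T. A coin in the purse of a folder S of T_0 becomes a subset of S.

Let P be a pruning of T_0 with m cells. The coins in the purses of these cells form a pruning of T that refines P. Their number is one more than the number of breaks made at the m − 1 folders of T_0 strictly above P. Let x_1 ≥ … ≥ x_{m−1} be the sizes of the smaller subfolders of those folders. When (7) is summed over them, the potentials telescope:

$$\kappa_T(P)\ \le\ 1+A\lambda(N)+C\sum_{i<m}\sqrt{1+\log_\gamma x_i}.$$

The folders of T_0 with at least x_i points form a rooted subtree with at least i branching nodes. It has at least i + 1 leaves, and these are disjoint, so x_i ≤ N/i. Therefore

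$$\sum_{i<m}\log_\gamma x_i\ \le\ \log_\gamma(N^m/m!)\ \le\ m\log_\gamma(eN/m).$$

The Cauchy–Schwarz inequality now gives (3). □

For Theorem 3 we divide a purse into many parts at once.

**Lemma 3** *A purse with total Z can be divided into k purses with any prescribed positive integer totals summing to Z, using O(k + λ(Z)) breaks.*

**Proof:** Order the totals as t_1 ≤ … ≤ t_k, and pay the first k − 1 in turn. Let Ψ be the number of ranks in {0, …, rk Z} that are absent from the remaining purse.

Suppose that some coin is at least 2t_i. Let u be the smallest such coin, and put d_i = (rk u − rk t_i − 2)₊. If d_i = 0, pay from u by Lemma 1(a). If d_i > 0, then the d_i ranks from rk t_i + 2 to rk u − 1 are absent, by the choice of u. Create them all by Lemma 1(b), and pay by Lemma 1(a) from one of the two coins of value γ^{rk t_i+2}.

This takes O(1 + d_i) breaks. The only old coin destroyed is u, so Ψ falls by at least d_i − 1. It follows that Σd_i ≤ rk Z + 1 + k.

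Once all coins are smaller than 2t_i, the same is true at every later payment. For i < k the remaining total is at least 2t_i, so each of these payments takes O(1) breaks by Lemma 1(c). □

**Proof of Theorem 3:** As in the proof of Theorem 2, any sequence of divisions that follows a chain down to the singletons defines a β-balanced binary tree. In it, the cost of a member of the chain is at most one more than the number of breaks made in reaching that member. Applying Lemma 3 to the purse {N} gives the assertion about one partition.

Now extend the given chain so that it has a member of every size from 1 to N. Put θ = max(2, ⌈λ(N)^{1/q}⌉), and let Q_j be the member with min(θ^j, N) cells. For 1 ≤ i ≤ q, build T_i by using Lemma 3 to pass from {X} through Q_i, Q_{i+q}, Q_{i+2q}, ….

The first stage takes O(θ^i + λ(N)) breaks. Since θ^q ≥ λ(N), the passage from Q_{j−q} to Q_j takes

$$O\big(\theta^j+\theta^{j-q}\lambda(N)\big)=O(\theta^j)$$

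breaks. Summing the geometric series gives κ_{T_i}(Q_j) = O(θ^j + λ(N)) whenever j ≥ 1 and j ≡ i mod q.

For a member P of the chain, take the least j ≥ 1 with θ^j ≥ |P|. Then Q_j refines P and θ^j ≤ θ|P|, which proves (4). □

**Proof of Corollary 2:** Every f ∈ V(P) has R_𝔅(f) ≤ s_𝔅(P)σ²/N, with equality for large multiples of a generic element of V(P). Now apply (1), Theorem 1 with n = ⌊√N⌋, and Theorem 2. □

**Proof of Corollary 3:** (i) We use nested nets, as in Dasgupta & Long (2005). For all sufficiently negative j, let Y_j = X. After that, let Y_j be a maximal subset of Y_{j−1} with pairwise distances greater than 2^j. Attach each point of Y_{j−1} to a nearest point of Y_j. Following the attachments gives a chain whose j-th member has |Y_j| cells, each of diameter at most 2^{j+2}.

If ε ≤ 2^j < 2ε, then |Y_j| ≤ 𝒩(ε) and these diameters are at most 8ε. Apply Theorem 2 with β = 1/3, noting that the right side of (3) is increasing in m.

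(ii) Take the two partitions of Theorem 1 with n = ⌊√N⌋, and call the coarser one P and the finer one P′. Place the cells of P′ in intervals of length 1 that are more than D apart. Arrange these so that the cells of P lie in intervals of some common length ε_0 that are more than Dε_0 apart.

Then 𝒩(1) = |P′| and 𝒩(ε_0) = |P|, and both numbers are at least √N. A pruning into folders of diameter at most D refines P′. A pruning into folders of diameter at most Dε_0 refines P. Theorem 1 completes the proof. □
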